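# FINITE LENGTH OF INEXACT PROXIMAL AND DESCENT SEQUENCES IN CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

An inequality for convex hulls is proved and applied to three kinds of algorithms for finite-dimensional convex problems that have an optimal solution. In proximal minimization with nondecreasing parameters, the summable tolerances in Rockafellar's two relative stopping criteria can be replaced by any constants below 1/2 and 1, respectively. The iterates still converge to one optimal solution, along a path of finite length, and both thresholds are sharp. The multipliers in the exact method of multipliers behave in the same way for a broad class of nonquadratic penalties, provided a dual optimal solution exists. Finally, convexity can replace the Kurdyka–Łojasiewicz hypothesis in the convergence theorem of Attouch, Bolte and Svaiter for descent methods. The length bounds necessarily grow at least doubly exponentially with the dimension, and convergence under a fixed tolerance fails in Hilbert space.

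**1. Introduction.** Consider the convex program

$$\text{minimize } f_0(x) \text{ subject to } x\in C,\quad f_i(x)\le 0\quad (i=1,\dots,m), \tag{P}$$

in which $C\subset R^n$ is nonempty, closed and convex, and the functions $f_i:C\to R$ are convex and lower semicontinuous. Its dual is

$$\text{maximize } g(y) \text{ over } R^m, \tag{D}$$

where $g(y)=\inf_{x\in C}\{f_0(x)+\sum_i y_if_i(x)\}$ for $y\ge0$, and $g(y)=-\infty$ otherwise. Either problem, when feasible, amounts to minimizing a closed proper convex function on a Euclidean space. Throughout the paper $f$ denotes such a function on $R^n$. Except in §2, where it is arbitrary, $S$ denotes the set of minimizers of $f$.

The proximal point algorithm for $f$ uses parameters

$$0<c_0\le c_1\le c_2\le\cdots \tag{1.1}$$

and takes $x^{k+1}$ to be an approximation to the minimizer $P_k(x^k)$ of

$$\phi_k(x)=f(x)+(1/2c_k)|x-x^k|^2 .$$

Rockafellar [1], [2] showed that when the errors are summable and $S\neq\emptyset$, the sequence converges to a single point of $S$, however large $S$ may be. He also introduced the relative criteria

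$$|x^{k+1}-P_k(x^k)|\le\delta_k|x^{k+1}-x^k|, \tag{B}$$

$$\operatorname{dist}(0,\partial\phi_k(x^{k+1}))\le(\delta_k/c_k)|x^{k+1}-x^k|, \tag{B$'$}$$

the second of which implies the first. He required $\sum\delta_k<\infty$, so the subproblems must be solved with ever greater relative accuracy. Our starting question is what happens when $\delta_k$ is held fixed.

Summability enters because the standard proof needs the distance from $x^k$ to each solution to decrease, up to summable errors. The same need lies behind other familiar restrictions. A variable metric is required to vary summably [3], and a nonquadratic proximal term is usually taken to be a Bregman distance [4].

Two ways of admitting a fixed tolerance are known. One changes the algorithm by adding a correction step that restores the decrease of distances (Solodov and Svaiter [5]). The other assumes a Kurdyka–Łojasiewicz inequality, which gives finite length for a wide range of descent methods (Absil, Mahony and Andrews [6]; Attouch, Bolte and Svaiter [7]). But that inequality can fail for smooth convex functions of two variables [8]. For such functions even exact line search and exact coordinate minimization can produce nonconvergent sequences [9]. There is also an active worst-case theory of relative errors, for example [10], [11], directed at function values and gradient norms.

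We show that in finite dimensions neither the correction step nor the extra hypothesis is needed. The reason is geometric. Let $K_0\supset K_1\supset\cdots$ be closed convex subsets of $R^n$ with a common point, and suppose

$$x^{k+1}\in K_k,\qquad |x^{k+1}-x^k|\le\Lambda\operatorname{dist}(x^k,K_k). \tag{1.2}$$

*Then $\sum|x^{k+1}-x^k|<\infty$, no matter how large the constant $\Lambda$ is.* The sequence is not assumed to be bounded.

For exact projections this belongs to the theory of self-contracted curves. Manselli and Pucci [12] bounded the length of steepest descent curves by means of the mean width of convex hulls. Daniilidis, David, Durand-Cartagena and Lemenant [13] extended the bound to general self-contracted curves, including exact proximal sequences. See [14] for other norms and [15] for constants of order $\exp(O(n\log n))$.

The closest earlier work on departures from exactness is that of Daniilidis, Deville and Durand-Cartagena [16]. They proved finite length for bounded curves under a metric relaxation with parameter below $1/n$, and in the plane under a weaker cone condition. They also showed that the cone condition permits infinite length in $R^3$. One might therefore expect the admissible tolerance to shrink with the dimension. It does not. From [12] and [13] we take the idea of integrating increments of support functions. The new element is an induction over subspaces, which accounts for steps that have almost no effect on the mean width.

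The geometric results are proved in §2. In §3 we deduce convergence under (B′) for every fixed tolerance below 1, even if the metric changes arbitrarily within fixed bounds, and under (B) for every fixed tolerance below 1/2. Section 4 treats nonquadratic methods of multipliers, and §5 treats general descent methods and block decomposition. The dependence on dimension is examined in §6, and some limits of the theory in §7.

**2. An inequality for convex hulls.** For any sequence $\{x^k\}$ we write $r_k=|x^{k+1}-x^k|$. Everything in the paper rests on the following estimate.

THEOREM 1. *Let $S\subset R^n$ be nonempty and closed, let $x^0,\dots,x^N$ be arbitrary points of $R^n$, and put*

$$h_k=\operatorname{dist}\big(x^k,\operatorname{conv}(S\cup\{x^{k+1},\dots,x^N\})\big).$$

*Then for every $\eta\in(0,1]$,*

$$\sum_{k=0}^N h_k\le\eta\sum_{k=0}^{N-1}r_k+(200^n/\eta)^{3^n}\max_{k\le N}\operatorname{dist}(x^k,S). \tag{2.1}$$

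We first set up the notation for the proof. Let $S_0\subset S$ be a finite set containing a nearest point to each $x^k$, and let $Z_k=S_0\cup\{x^{k+1},\dots,x^N\}$. By separation there are vectors $w^k$ such that

$$|w^k|\le1,\qquad w^k\cdot(x^k-z)\ge h_k\quad\text{for all } z\in Z_k. \tag{2.2}$$

(Take $w^k=0$ if $h_k=0$.) A *block* is a set $I=\{p,\dots,q\}$ of consecutive indices. For such a block define

$$h(I)=\sum_{k=p}^q h_k,\qquad L(I)=\sum_{k=p}^{q-1}r_k,\qquad W(I)=\operatorname{conv}\{0,w^p,\dots,w^q\},$$

$$\Delta_I(w)=\max_{k\in I}w\cdot x^k-\max_{z\in Z_q}w\cdot z .$$

Thus $\Delta_I(w)$ measures how far the block protrudes, in the direction $w$, beyond everything that follows it.

Let $F$ be a subspace of $R^n$, with orthogonal projection $\pi_F$. For $\theta\in F$, let $G_{I,F}(\theta)$ be the largest of $0$ and the numbers $\Delta_I(w)$ with $w\in W(I)$ and $\pi_Fw=\theta$. This function is bounded and upper semicontinuous, and it vanishes outside the unit ball. Put

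$$V(I,F)=\int_F G_{I,F}(\theta)\,d\theta ,$$

where for $F=\{0\}$ the integral means the value at $0$. The quantity $V(I,F)$ does not decrease when $I$ is enlarged. By (2.2), the last index $q$ of $I$ satisfies

$$h_q\le V(I,\{0\}). \tag{2.3}$$

We shall use repeatedly the fact that a Euclidean unit ball of any dimension has volume less than 6.

Define a decreasing sequence of tolerances by

$$\varepsilon_0=\frac{\eta}{12(n+1)4^n},\qquad \varepsilon_{i+1}=\frac{\varepsilon_i^3}{4n}. \tag{2.4}$$

We say that $I$ is *close to* a subspace $F$ of dimension $i$ if $\operatorname{dist}(w^k,F)\le\varepsilon_i$ for all $k\in I$. Finally, set

$$\Psi(I,F)=V(I,F)/\varepsilon_i+12(i+1)L(I)\quad(i=\dim F),\qquad \Phi(I,E)=\sup_{F\subset E}\Psi(I,F),$$

the supremum being over the subspaces of a subspace $E$. Clearly $\Phi(I,E)$ is nondecreasing in both arguments.

The first proposition says that $V$ is almost superadditive along any subspace that nearly contains the vectors $w^k$.

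PROPOSITION 1. *Let the block $J$ be close to a subspace $E$ of dimension $d$, and let $I_1,\dots,I_t$ be disjoint blocks in $J$. Then*

$$\sum_{s=1}^t V(I_s,E)\le V(J,E)+12\varepsilon_dL(J).$$

PROOF. It suffices to show, for each $\theta$ in the unit ball of $E$, that

$$\sum_s G_{I_s,E}(\theta)\le G_{J,E}(\theta)+2\varepsilon_dL(J). \tag{2.5}$$

We may discard the blocks whose term is zero and number the rest from left to right. For each $s$ choose $v^s\in W(I_s)$ with $\pi_Ev^s=\theta$, and a point $\xi^s\in\{x^k\mid k\in I_s\}$, such that

$$v^s\cdot(\xi^s-z)\ge G_{I_s,E}(\theta)\quad\text{for all } z\in Z_{\max I_s}.$$

The vectors $v^s$ have the same projection on $E$ and lie within $\varepsilon_d$ of $E$. Hence $|v^t-v^s|\le2\varepsilon_d$. For any $z\in Z_{\max J}$ we get

$$v^t\cdot(\xi^1-z)=\sum_{s<t}v^t\cdot(\xi^s-\xi^{s+1})+v^t\cdot(\xi^t-z)\ \ge\ \sum_{s}G_{I_s,E}(\theta)-2\varepsilon_d\sum_{s<t}|\xi^s-\xi^{s+1}|.$$

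The last sum is at most $L(J)$, and $v^t\in W(J)$. This gives (2.5). ∎

The second proposition says that when the vectors $w^k$ are spread out in $E$, protrusion in a lower-dimensional family of directions forces protrusion in a full-dimensional family.

PROPOSITION 2. *If the block $I$ is close to $E$ but to no proper subspace of $E$, then $\Phi(I,E)=\Psi(I,E)$.*

PROOF. Let $d=\dim E$, and let $F\subset E$ have dimension $i<d$. It is enough to find $F'\subset E$ of dimension $i+1$ with $\Psi(I,F)\le\Psi(I,F')$.

The set $D=\pi_E(W(I)-W(I))$ is compact, convex and symmetric, and it contains $\pi_Ew^k$ for $k\in I$. Given any subspace of $E$ of dimension $j<d$, the hypothesis provides a point of $D$ whose distance from it exceeds $\varepsilon_j-\varepsilon_d\ge\varepsilon_j/2$. In particular $D$ spans $E$.

By John's theorem [17], there is an ellipsoid $D_0$ centered at $0$ with $D_0\subset D\subset\sqrt d\,D_0$. Let $\sigma_1\ge\dots\ge\sigma_d$ be its semiaxes, and put $\sigma=\sigma_{i+1}$. All of $D$ lies within $\sqrt d\,\sigma$ of the span of the first $i$ axes, so

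$$\sigma\ge\varepsilon_i/(2\sqrt n). \tag{2.6}$$

The span of the first $i+1$ axes contains a unit vector $e$ orthogonal to $F$, and $\sigma e\in D_0$. Hence there are $a,b\in W(I)$ with $\pi_E(a-b)=\sigma e$. We take $F'=F+Re$.

Let $q=\max I$. For $j,k\in I$ and $z\in Z_q$, (2.2) gives $w^j\cdot(x^k-z)\ge w^j\cdot(x^k-x^j)\ge-L(I)$. By convexity the same lower bound holds with any $w'\in W(I)$ in place of $w^j$. Therefore, with $\lambda=\varepsilon_i$,

$$\Delta_I((1-\lambda)w+\lambda w')\ge(1-\lambda)\Delta_I(w)-\lambda L(I)\quad\text{for all } w,w'\in W(I). \tag{2.7}$$

Suppose $G_{I,F}(\theta)>0$, and let $w$ attain this value. Let $w'$ run over the segment from $b$ to $a$. The vector $(1-\lambda)w+\lambda w'$ stays in $W(I)$, its projection on $F$ stays equal to $\theta'=(1-\lambda)\theta+\lambda\pi_Fb$, and its component along $e$ covers an interval of length $\lambda\sigma$. By (2.7),

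$$\int_R G_{I,F'}(\theta'+te)\,dt\ge\lambda\sigma\big[(1-\lambda)G_{I,F}(\theta)-\lambda L(I)\big].$$

This also holds trivially when $G_{I,F}(\theta)=0$. Integrating over the unit ball of $F$, we obtain

$$V(I,F')\ge(1-\lambda)^i\lambda\sigma\big[(1-\lambda)V(I,F)-6\lambda L(I)\big].$$

Since $\lambda\le1/(2n)$, we have $(1-\lambda)^{i+1}\ge1/2$. In view of (2.6) and (2.4),

$$\frac{V(I,F)}{\varepsilon_i}\le\frac{4\sqrt n}{\varepsilon_i^3}V(I,F')+12L(I)\le\frac{V(I,F')}{\varepsilon_{i+1}}+12L(I).$$

This says that $\Psi(I,F)\le\Psi(I,F')$. ∎

PROOF OF THEOREM 1. We show by induction on $d$ that

$$h(J)\le4^d\varepsilon_0\Phi(J,E)\quad\text{whenever } J \text{ is close to a subspace } E \text{ of dimension } d. \tag{2.8}$$

If $d=0$, then $h_k\le w^k\cdot(x^k-x^{k+1})\le\varepsilon_0r_k$ for every $k\in J$ except possibly the last. Together with (2.3) this gives $h(J)\le\varepsilon_0L(J)+V(J,\{0\})\le\varepsilon_0\Phi(J,\{0\})$.

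Let $d\ge1$. Call a block in $J$ *flat* if it is close to some proper subspace of $E$. Remove from $J$ its shortest initial block that is not flat, and repeat as long as possible. This divides $J$ into nonflat blocks $I_1,\dots,I_t$ and a remainder that is flat or empty. By the induction hypothesis, the remainder contributes at most $4^{d-1}\varepsilon_0\Phi(J,E)$ to $h(J)$.

Each $I_s$ becomes flat or empty when its last index is deleted. The induction hypothesis, (2.3) and Proposition 2 therefore yield

$$h(I_s)\le(4^{d-1}+1)\varepsilon_0\Phi(I_s,E)=(4^{d-1}+1)\varepsilon_0\Psi(I_s,E).$$

By Proposition 1,

$$\sum_s\Psi(I_s,E)\le V(J,E)/\varepsilon_d+12(d+2)L(J)\le\tfrac32\Phi(J,E).$$

Since $\frac32(4^{d-1}+1)+4^{d-1}\le4^d$, this proves (2.8).

Now take $J=\{0,\dots,N\}$ and $E=R^n$, and let $\rho=\max_k\operatorname{dist}(x^k,S)$. We have $\Delta_J\le\rho$ on the unit ball, so $V(J,F)\le6\rho$ for every $F$. Hence

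$$h(J)\le4^n\varepsilon_0\big[6\rho/\varepsilon_n+12(n+1)L(J)\big]\le\rho/\varepsilon_n+\eta L(J).$$

Finally, (2.4) gives $2\sqrt n/\varepsilon_n=(2\sqrt n/\varepsilon_0)^{3^n}$, and $2\sqrt n/\varepsilon_0=24\sqrt n\,(n+1)4^n/\eta\le200^n/\eta$. ∎

The next theorem is the form in which the inequality will be used.

THEOREM 2. *Let $S\subset R^n$ be nonempty and closed, let $\{x^k\}$ be an infinite sequence in $R^n$, and put*

$$h_k=\operatorname{dist}\big(x^k,\operatorname{conv}(S\cup\{x^j\mid j>k\})\big). \tag{2.9}$$

*Suppose that for some $\Lambda\ge1$ and $\beta\ge0$,*

$$\sum_{k=0}^Nr_k\le\Lambda\sum_{k=0}^Nh_k+\beta\quad\text{for all } N. \tag{2.10}$$

*Then, for a constant $\Gamma$ depending only on $n$ and $\Lambda$,*

$$\sum_{k=0}^\infty r_k\le\Gamma\,[\operatorname{dist}(x^0,S)+\beta]. \tag{2.11}$$

*Moreover,*

$$\sum_{k=0}^\infty r_k\le A\sup_k\operatorname{dist}(x^k,S)+2\beta,\quad\text{where } A=2\Lambda(2\Lambda\cdot200^n)^{3^n}. \tag{2.12}$$

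PROOF. Let $S_N$ be the closed convex hull of $S\cup\{x^j\mid j>N\}$, and let $\rho_N=\max_{k\le N}\operatorname{dist}(x^k,S_N)$. Apply Theorem 1 to $S_N$ with $\eta=1/(2\Lambda)$, and substitute in (2.10). The result is

$$\sum_{k=0}^Nr_k\le A\rho_N+2\beta, \tag{2.13}$$

which implies (2.12).

For (2.11), place the origin at a point of $S$ nearest to $x^0$. Put $B=|x^0|+2\beta$ and $R_N=B+\sum_{k<N}r_k$. Then $|x^k|\le R_N$ for $k\le N$, so $\rho_N\le R_N$. By (2.13),

$$R_N\le R_{N+1}\le A\rho_N+2B\le(A+2)R_N. \tag{2.14}$$

If $B=0$, every $R_N$ vanishes. Otherwise let $Q=4A(A+2)$. For $i\ge1$ let $N_i$ be the first index, if there is one, with $R_{N_i}\ge Q^iB$. By (2.14), $R_{N_i}\le(A+2)Q^iB$ and $\rho_{N_i}\ge R_{N_i}/(2A)$. Thus some point $\xi^i\in\{x^0,\dots,x^{N_i}\}$ satisfies

$$R_{N_i}\ge|\xi^i|\ge\operatorname{dist}(\xi^i,S_{N_i})\ge R_{N_i}/(2A). \tag{2.15}$$

Let $e^i=\xi^i/|\xi^i|$. If $j>i$, then $|\xi^j|\ge Q^{i+1}B/(2A)>R_{N_i}$. So $\xi^j$ occurs after index $N_i$, and the segment from $0$ to $\xi^j$ lies in $S_{N_i}$. This segment contains $|\xi^i|e^j$, and (2.15) gives $|e^i-e^j|\ge1/(2A)$.

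By comparison of volumes, at most $(1+4A)^n$ unit vectors can be separated in this way. Hence $N_i$ does not exist for $i>(1+4A)^n$, and (2.11) follows. ∎

COROLLARY. *Let $K_0\supset K_1\supset\cdots$ be closed convex sets in $R^n$ with nonempty intersection $S$. Every sequence satisfying (1.2) has length at most $\Gamma\operatorname{dist}(x^0,S)$, where $\Gamma$ depends only on $n$ and $\Lambda$.*

PROOF. The convex hull in (2.9) is contained in $K_k$, so $r_k\le\Lambda h_k$. ∎

**3. Primal application: proximal minimization with a fixed tolerance.** From now on $S$ is the set of minimizers of $f$. The estimate we are after is

$$\sum_{j=k}^\infty|x^{j+1}-x^j|\le\Gamma\operatorname{dist}(x^k,S)\quad\text{for all } k. \tag{3.1}$$

It implies that $x^k$ converges to some $x^\infty$. It also transfers any rate of convergence known for $\operatorname{dist}(x^k,S)$ to $|x^k-x^\infty|$.

PROPOSITION 3. *Let $S\ne\emptyset$ and $0<\kappa\le1$. Suppose that for each $k$ with $x^{k+1}\ne x^k$ there is a vector $v\neq0$ satisfying one of the following:*

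(a) $v\in\partial f(x^{k+1})$ *and* $v\cdot(x^k-x^{k+1})\ge\kappa|v|r_k$;

(b) $v\in\partial f(x^k)$ *and* $f(x^k)-f(x^{k+1})\ge\kappa|v|r_k$.

*Then (3.1) holds with $\Gamma$ depending only on $n$ and $\kappa$, and (2.12) holds with $\Lambda=1/\kappa$ and $\beta=0$.*

PROOF. In either case $f(x^{k+1})\le f(x^k)$. Hence the convex set $K_k=\{z\mid f(z)\le f(x^{k+1})\}$ contains $S$ and all $x^j$ with $j>k$.

Let $z\in K_k$. In case (a) we have $v\cdot(x^{k+1}-z)\ge0$, and in case (b) we have $v\cdot(x^k-z)\ge f(x^k)-f(x^{k+1})$. Both lead to $v\cdot(x^k-z)\ge\kappa|v|r_k$. Thus $h_k\ge\kappa r_k$, and Theorem 2 applies to every tail of the sequence. ∎

It costs nothing to let the metric vary. Let $H_k$ be symmetric matrices with eigenvalues in a fixed interval $[1,\chi]$, and write $|u|_H=(u\cdot Hu)^{1/2}$. No relation between $H_k$ and $H_{k+1}$ is assumed. For the proximal term $(1/2c_k)|x-x^k|_{H_k}^2$, the counterpart of (B′) with fixed tolerance $\delta$ is

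$$|c_kv^{k+1}+H_k(x^{k+1}-x^k)|_{H_k^{-1}}\le\delta|x^{k+1}-x^k|_{H_k}\quad\text{for some } v^{k+1}\in\partial f(x^{k+1}). \tag{3.2}$$

When $H_k$ is the identity, this is (B′) with $\delta_k=\delta$.

THEOREM 3. *Suppose $S\ne\emptyset$. Let $\{x^k\}$ satisfy (3.2), where $0\le\delta<1$, $c_k>0$ and $\sum c_k=\infty$. Then $x^k$ converges to a minimizer of $f$, and (3.1) holds with $\Gamma$ depending only on $n$, $\delta$ and $\chi$.*

PROOF. Write $v=v^{k+1}$ and $u=x^k-x^{k+1}$. Squaring (3.2) gives

$$2c_k\,v\cdot u\ge c_k^2|v|_{H_k^{-1}}^2+(1-\delta^2)|u|_{H_k}^2\ge2c_k\big[(1-\delta^2)/\chi\big]^{1/2}|v||u|.$$

The first inequality shows that $v\ne0$ if $u\ne0$. So condition (a) of Proposition 3 holds with $\kappa=[(1-\delta^2)/\chi]^{1/2}$, and (3.1) follows.

From (3.2) we also have $c_k|v^{k+1}|\le2\chi r_k$. Hence $\sum c_k|v^{k+1}|<\infty$, and a subsequence of $\{v^k\}$ tends to $0$. The graph of $\partial f$ is closed, so $0\in\partial f(x^\infty)$. ∎

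Criterion (B) is more delicate. The values $f(x^k)$ need not decrease under it, and they may even be infinite.

THEOREM 4. *Suppose $S\ne\emptyset$ and (1.1) holds. Let $\{x^k\}$ satisfy (B) with $\delta_k\le\delta<1/2$. Then $x^k$ converges to a minimizer of $f$, and (3.1) holds with $\Gamma$ depending only on $n$ and $\delta$.*

PROOF. Put $p^k=P_k(x^k)$, $u^k=x^k-p^k$ and $t_k=|u^k|$, so that $u^k/c_k\in\partial f(p^k)$. We shall apply Theorem 2 to $\{p^k\}$, and $h_k$ will refer to that sequence.

Criterion (B) implies $|x^{k+1}-p^k|\le\sigma t_k$, where $\sigma=\delta/(1-\delta)<1$. Let $\theta=(1+\sigma)/2$, and for $k\ge1$ let $a_k=\theta t_k^2-\sigma t_kt_{k-1}$. Since $p^{k-1}-p^k=u^k-(x^k-p^{k-1})$, we have

$$c_k[f(p^{k-1})-f(p^k)]\ge u^k\cdot(p^{k-1}-p^k)\ge a_k+(1-\theta)t_k^2. \tag{3.3}$$

Call $k\ge1$ *good* if $\sum_{i=k}^ja_i\ge0$ for all $j\ge k$, and *bad* otherwise.

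Let $k$ be good. Since $1/c_i$ is nonincreasing, summation by parts gives $\sum_{i=k}^ja_i/c_i\ge0$ for all $j\ge k$. By (3.3), then, $f(z)-f(p^k)\le a_k/c_k$ for $z=p^j$ with $j\ge k$. The same is true for $z\in S$, because $a_k\ge0$. All these points satisfy $u^k\cdot(z-p^k)\le a_k$, and hence $u^k\cdot(p^{k-1}-z)\ge(1-\theta)t_k^2$ by (3.3). Therefore

$$h_{k-1}\ge(1-\theta)t_k\quad\text{for every good } k. \tag{3.4}$$

Next consider a maximal run of consecutive bad indices, finite or infinite. Let $k$ be the index preceding it, so that $k$ is good or $k=0$. Take $i$ in the run, and let $j\ge i$ be the first index with $\sum_{l=i}^ja_l<0$. Every terminal part of this sum is also negative, so $i,\dots,j$ are all bad. Continuing from $j+1$, we find that $\sum_{l=i}^ja_l<0$ when $j$ is the last index of the run, or for arbitrarily large $j$ if the run is infinite. Now

$$a_l\ge(\theta-\sigma)t_l^2+(\sigma/2)(t_l^2-t_{l-1}^2).$$

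Let $T_i$ be the sum of $t_l^2$ from $l=i$ to the end of the run. It follows that $T_i\le Mt_{i-1}^2$ for every $i$ in the run, where $M=1/(1-\sigma)$. Consequently $T_k\le(1+M)t_k^2$ and $T_i\le[M/(1+M)]T_{i-1}$. Since $t_i\le T_i^{1/2}$, the sum of the $t_i$ over the run is at most a constant times $t_k$.

Combining this with (3.4), we obtain a constant $\Gamma_1\ge1$, depending only on $\delta$, such that

$$\sum_{k=0}^{N+1}t_k\le\Gamma_1\Big(t_0+\sum_{k=0}^Nh_k\Big)\quad\text{for all } N. \tag{3.5}$$

Because $|p^{k+1}-p^k|\le t_k+t_{k+1}$, the sequence $\{p^k\}$ satisfies (2.10) with $\Lambda=2\Gamma_1$ and $\beta=2\Gamma_1t_0$. For $s\in S$, monotonicity of $\partial f$ gives $|p^0-s|^2+t_0^2\le|x^0-s|^2$. Theorem 2 therefore bounds the length of $\{p^k\}$ by a constant times $\operatorname{dist}(x^0,S)$.

Since $h_k\le|p^{k+1}-p^k|$, (3.5) gives a bound of the same kind for $\sum t_k$. As $r_k\le2t_k$, this proves (3.1) for $k=0$, and the argument applies equally to every tail. Finally, $p^k\to x^\infty$ and $u^k/c_k\to0$, so $x^\infty\in S$. ∎

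REMARK. Both thresholds are sharp, already for $n=1$. If $f\equiv0$, every sequence satisfies (B′) with $\delta_k=1$. If $f$ is the indicator of $\{0\}$, the sequence $x^k=(-1)^k$ satisfies (B) with $\delta_k=1/2$.

**4. Dual application: nonquadratic methods of multipliers.** Let $\Omega$ be the convex set of pairs $(x,u)\in C\times R^m$ with $f_i(x)\le u_i$ for $i=1,\dots,m$. Then

$$g(y)=\inf\{f_0(x)+y\cdot u\mid(x,u)\in\Omega\}\quad\text{for all } y\in R^m. \tag{4.1}$$

Given differentiable convex penalty functions $\omega_k:R^m\to R$ with $\nabla\omega_k(0)=0$, the method of multipliers takes the form

$$(x^{k+1},u^{k+1})\in\arg\min_{(x,u)\in\Omega}\{f_0(x)+y^k\cdot u+\omega_k(u)\},\qquad y^{k+1}=y^k+\nabla\omega_k(u^{k+1}). \tag{4.2}$$

For $\omega_k(u)=(c_k/2)|u|^2$, eliminating $u$ gives the usual augmented Lagrangian. Nonquadratic penalties were studied by Kort and Bertsekas [18]; see also [19, Chap. 5], where the general global result is that cluster points of $\{y^k\}$ are optimal.

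It was remarked in [1] that the theory developed there did not seem to extend to such variants. Indeed, the distance from $y^k$ to a dual solution need not decrease. Convergence to a single dual solution nevertheless persists under the two conditions

$$u\cdot\nabla\omega_k(u)\ge\kappa|u||\nabla\omega_k(u)|\quad\text{for all } u \text{ and } k, \text{ with a fixed } \kappa\in(0,1], \tag{4.3}$$

$$\inf\{|\nabla\omega_k(u)|\ :\ k\ge0,\ |u|\ge t\}>0\quad\text{for every } t>0. \tag{4.4}$$

PROPOSITION 4. *Let $\psi:R\to R$ be even, convex and differentiable, with $\psi'(t)>0$ for $t>0$. Let $c_k\ge c_0>0$, and let the weights $\mu_{ki}\in[1,\chi]$ be arbitrary. Then*

$$\omega_k(u)=c_k^{-1}\sum_{i=1}^m\mu_{ki}\psi(c_ku_i)$$

*satisfies (4.3) with $\kappa=1/(\chi m)$, and also (4.4).*

PROOF. Let $t=\max_i|u_i|$. Every term of $u\cdot\nabla\omega_k(u)$ is nonnegative, and one of them is at least $t\psi'(c_kt)$. Also $|u|\le\sqrt m\,t$ and $\psi'(c_0t)\le|\nabla\omega_k(u)|\le\chi\sqrt m\,\psi'(c_kt)$. Both assertions follow. ∎

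This covers all powers $|t|^p$ with $p>1$. It also covers quadratic penalties with a separate parameter for each constraint. These parameters may be raised or lowered at will, as long as they stay bounded away from zero and their ratios stay bounded.

THEOREM 5. *Suppose (D) has an optimal solution with finite value, and let $Y$ be the set of such solutions. Assume (4.3) and (4.4), and assume the minima in (4.2) are attained. Then $y^k$ converges to a point of $Y$, and*

$$\sum_{j=k}^\infty|y^{j+1}-y^j|\le\Gamma\operatorname{dist}(y^k,Y)\quad\text{for all } k,$$

*where $\Gamma$ depends only on $m$ and $\kappa$. Furthermore, $f_0(x^k)\to\max(\mathrm D)$ and $\limsup_kf_i(x^k)\le0$ for $i=1,\dots,m$. In particular, every cluster point of $\{x^k\}$ solves (P).*

PROOF. Since $\omega_k$ is differentiable, the optimality condition in (4.2) says that $(x^{k+1},u^{k+1})$ attains the infimum in (4.1) for $y=y^{k+1}$. Hence for $k\ge1$,

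$$g(y^k)=f_0(x^k)+y^k\cdot u^k,\qquad g(y)\le g(y^k)+u^k\cdot(y-y^k)\quad\text{for all } y. \tag{4.5}$$

Thus $-u^{k+1}$ is a subgradient of $-g$ at $y^{k+1}$, and it is nonzero if $y^{k+1}\ne y^k$. By (4.3), condition (a) of Proposition 3 holds for $-g$ and $\{y^k\}$. This gives the length estimate and a limit $y^\infty$.

Since $\nabla\omega_k(u^{k+1})\to0$, condition (4.4) forces $u^k\to0$. Taking $y\in Y$ in (4.5), we see that $g(y^k)\to\max(\mathrm D)$. So $y^\infty\in Y$ by upper semicontinuity, and $f_0(x^k)\to\max(\mathrm D)$ by the equation in (4.5). The remaining assertions follow from $f_i(x^k)\le u_i^k$, lower semicontinuity and weak duality. ∎

**5. Application to descent methods and decomposition.** Attouch, Bolte and Svaiter [7] observed that many algorithms generate sequences satisfying, for fixed $a,b>0$,

$$f(x^{k+1})+ar_k^2\le f(x^k),\qquad \operatorname{dist}(0,\partial f(x^{k+1}))\le br_k. \tag{5.1}$$

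They proved finite length, without convexity, provided a subsequence converges together with its function values to a point where the Kurdyka–Łojasiewicz inequality holds. For convex functions that attain their minimum, this entire proviso can be dropped.

THEOREM 6. *Let $f$ be a closed proper convex function on $R^n$ with $S\ne\emptyset$. Every sequence satisfying (5.1) converges to a minimizer of $f$, and*

$$\sum_{k=0}^\infty r_k\le\Gamma\,[\operatorname{dist}(x^0,S)+r_0],$$

*where $\Gamma$ depends only on $n$ and $b/a$.*

PROOF. Let $k\ge1$, and let $z$ belong to the convex hull in (2.9). Then $f(z)\le f(x^{k+1})$. Using a subgradient at $x^k$ of norm at most $br_{k-1}$, we get

$$ar_k^2\le f(x^k)-f(z)\le br_{k-1}|x^k-z|.$$

Hence $r_k^2\le(b/a)r_{k-1}h_k$, and so $2r_k\le r_{k-1}+(b/a)h_k$. Summation gives (2.10) with $\Lambda=\max\{1,b/a\}$ and $\beta=2r_0$, and Theorem 2 applies. The limit is a minimizer because $\operatorname{dist}(0,\partial f(x^k))\to0$. ∎

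As an illustration, let $x=(x_1,\dots,x_J)$ be divided into blocks of variables, and suppose

$$f(x)=Q(x)+\sum_{j=1}^JR_j(x_j). \tag{5.2}$$

Here each $R_j$ is closed, proper and convex, and $Q$ is convex with a gradient that is Lipschitz continuous with modulus $\ell$. Let $\ell_j$ be a Lipschitz modulus of $\nabla_jQ$ with respect to $x_j$. The *cyclic block proximal gradient method* updates one block at a time by the rule

$$x_j\leftarrow\arg\min_\xi\{R_j(\xi)+\nabla_jQ(x)\cdot\xi+(1/2t)|\xi-x_j|^2\}. \tag{5.3}$$

The passage from $x^k$ to $x^{k+1}$ consists of updating each block once. The order and the step sizes $t$ may change from cycle to cycle.

Rates for the function values of such methods are well known [20]. Convergence of the iterates has been obtained under structural assumptions [21] or the Kurdyka–Łojasiewicz inequality [7]. We know of no earlier proof for general convex functions of the form (5.2).

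COROLLARY. *Suppose the function (5.2) attains its minimum. Assume there are fixed $\tau,a>0$ such that every update of block $j$ uses a step with $t\ge\tau$ and $1/t-\ell_j/2\ge a$. Then $\{x^k\}$ has finite length and converges to a minimizer.*

PROOF. Suppose block $j$ is updated at the intermediate point $\tilde x$ and changes by $d_j$. By (5.3),

$$-\nabla_jQ(\tilde x)-d_j/t\in\partial R_j(x_j^{k+1}).$$

So the update lowers $f$ by at least $(1/t-\ell_j/2)|d_j|^2$, which gives the first part of (5.1). The vectors $\nabla_jQ(x^{k+1})-\nabla_jQ(\tilde x)-d_j/t$ are the components of an element of $\partial f(x^{k+1})$. Since $|x^{k+1}-\tilde x|\le r_k$, the second part holds with $b=\ell\sqrt J+1/\tau$. ∎

REMARK. Condition (b) of Proposition 3 is the descent condition used in [6] for analytic functions. It holds for any line search method that stops at stationary points, satisfies the Armijo inequality, and keeps its directions within a fixed acute angle of $-\nabla f$. All such methods therefore have paths of finite length when $f$ is differentiable and convex on $R^n$ and attains its minimum.

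**6. Dependence on the dimension.** Under (B′) with fixed $\delta<1$, estimate (2.12) holds with $\Lambda=(1-\delta^2)^{-1/2}$ and $\beta=0$. Its constant is doubly exponential in $n$, in contrast with the bound $\exp(O(n\log n))$ for exact steps. We now show that growth of this type occurs for every positive tolerance.

THEOREM 7. *Let $0<\delta<1$, let $l>16/\delta^2$ and $d\ge1$ be integers, and let $n=2(d+l)+1$. There exist a polyhedral convex function $f$ on $R^n$ with $S\ne\emptyset$, parameters satisfying (1.1), and a nonconstant sequence satisfying (B′) with $\delta_k=\delta$, such that*

$$\sum_kr_k\ge2^{2^{d-1}}\sup_k\operatorname{dist}(x^k,S).$$

PROOF. The iterates will lie on a helix with extremely small pitch.

Call a smooth function $\varphi$ on $[0,\infty)$ *admissible* if $\varphi(0)=0$, $\varphi'(0)>0$, $\varphi(s)>0$ for $s>0$, and $\varphi(s)\to\infty$ as $s\to\infty$. Suppose $\varphi$ is admissible, $b>0$, $0<\gamma\le\pi/2$ and $b\sin^2\gamma\le\varphi'(0)$. We claim that for small $p>0$ the function

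$$\varphi(s)+bp\,[\cos\gamma-\cos(\gamma+s/p)] \tag{6.1}$$

is again admissible. Its derivative at $0$ is $\varphi'(0)+b\sin\gamma$. For $s\le\pi p$ the added term is nonnegative. For $s\ge\pi p$ and $p$ small we have $\varphi(s)\ge2p\varphi'(0)$, while the added term is at least $-bp(1-\cos\gamma)\ge-p\varphi'(0)$. This proves the claim.

Let $\alpha_j=2^{-2^j-j-1}$, and start with $\varphi(s)=\alpha_ds$. Apply (6.1) successively for $j=d-1,\dots,0$, with

$$b_j=2^{-j},\qquad\sin\gamma_j=2^{-2^j-1}.$$

This is permitted because $b_j\sin^2\gamma_j=\alpha_{j+1}$ and $b_j\sin\gamma_j=\alpha_j$. The derivative at $0$ is now at least $\alpha_0=1/4$. We may therefore apply (6.1) another $l$ times, for $j=-1,\dots,-l$, with $b_j=1/4$ and $\gamma_j=\pi/2$. Let $p_j$ be the values of $p$ used, and let $\varphi$ now denote the final admissible function.

Identify $R^n$ with $R\times\mathbb C^{d+l}$, and define

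$$x(t)=\Big(\sqrt{\alpha_d}\,t,\ \big(\sqrt{b_j}\,p_je^{it/p_j}\big)_j\Big),\qquad \nu(t)=\Big(\sqrt{\alpha_d},\ \big(-\sqrt{b_j}\,e^{i(t/p_j-\gamma_j)}\big)_j\Big).$$

Direct calculation gives

$$\nu(t)\cdot(x(t+s)-x(t))=\varphi(s), \tag{6.2}$$

$$|x'(t)-\nu(t)|^2=\sum_j2b_j(1-\sin\gamma_j)<4,\qquad|x'(t)|^2\ge l/4>4/\delta^2.$$

Put $x^k=x(k\tau)$ and $\nu^k=\nu(k\tau)$. Since $x''$ is bounded, we can fix $\tau>0$ so small that for all $k$,

$$|x^{k+1}-x^k-\tau\nu^{k+1}|\le\delta r_k\quad\text{and}\quad r_k\ge\tau. \tag{6.3}$$

Given $N$, let $\mu=\min_{1\le k\le N}\varphi(k\tau)>0$. For $q\in(0,1)$ define

$$f(x)=\max\Big\{0,\ \max_{1\le k\le N}q^k\big[\mu-\nu^k\cdot(x-x^k)\big]\Big\}.$$

Consider the point $x^j$ with $1\le j\le N$. The terms with $k<j$ are nonpositive there by (6.2), and the term with $k=j$ equals $q^j\mu$. The terms with $k>j$ are smaller than this if $q$ is small enough. Thus $-q^j\nu^j\in\partial f(x^j)$. By (6.3), the points $x^0,\dots,x^N$ satisfy (B′) with the increasing parameters $c_k=\tau q^{-k-1}$, and their path has length at least $N\tau$.

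By (6.2) again, $f$ vanishes at $x((N+1)\tau)$, so this point belongs to $S$. Hence for $k\le N$,

$$\operatorname{dist}(x^k,S)\le\sqrt{\alpha_d}\,(N+1)\tau+2\sum_j\sqrt{b_j}\,p_j .$$

Since $\sqrt{\alpha_d}\le\frac12\,2^{-2^{d-1}}$, the right side is at most $2^{-2^{d-1}}N\tau$ for large $N$. Continue from $x^N$ by exact proximal steps, which do not increase the distance to $S$. The resulting sequence has the stated property. ∎

**7. Concluding comments.** In Hilbert space, no fixed positive tolerance guarantees even boundedness. On $\ell^2\times R$ take $f(\xi,s)=\frac12\sum_{j\ge1}4^{-j}\xi_j^2$ and $c_k=1$. Start from $\xi_j^0=1/j$ and perform exact proximal steps in $\xi$. For $4^{j-1}\le k<4^j$ we have $|\xi^{k+1}-\xi^k|\ge4^{-j}/(ej)$, so $\{\xi^k\}$ has infinite length. The choice $s^{k+1}=s^k+\delta|\xi^{k+1}-\xi^k|$ satisfies (B′), and $s^k\to\infty$. Theorem 5, however, uses only the finiteness of $m$, and its proof is unchanged if $x$ ranges over a Hilbert space.

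The results also depend on minimization, and they do not extend to the third algorithm of [1], the proximal method of multipliers. Consider minimizing $0$ over $R$ subject to $x=0$, with $c_k=c\le\delta<1$. The iteration

$$x^{k+1}=x^k-cy^k,\qquad y^{k+1}=y^k+cx^{k+1}$$

leaves the residual $y^{k+1}-y^k$ in the subproblem, so it satisfies criterion (B‴) of [1] with $\delta_k=\delta$. Yet it preserves the positive definite form $x^2-cxy+y^2$, and its only fixed point is the origin. It therefore converges from no other starting point.

The constants obtained here are far too large to serve as complexity estimates. Theorem 7 shows that this cannot be remedied for general convex functions. For fixed $\delta\in(0,1)$, the logarithm of the best constant in (2.12) under (B′) lies, for large $n$, between positive multiples of $2^{n/2}$ and $n3^n$. We have not determined the correct base.
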